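# Sufficient Decrease in the Mean: Geodesic Descent of Analytic Functions along Random Directions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sufficient decrease principle accepts arbitrary search directions, but it controls only the slopes $df(x_i)(e_i)$. The usual proofs that the iterates themselves converge bound either the angle between the direction and the gradient, or the ratio of the steplength to the gradient. We remove both bounds for a class of random directions.

§1 states the problem and reviews earlier work. §2 describes the steplengths and the directions. §3 proves a two-dimensional inequality of Remez type by means of the invariants of binary forms. §4 derives from it a sufficient decrease principle in the mean, and §5 applies this principle to the iterates. §6 shows that two of the hypotheses cannot be omitted.

The main theorem concerns the sequence

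$$x_{i+1}=\exp_{x_i}(\ell_ie_i),\qquad \|e_i\|=1,$$

for a real analytic function $f$ on a complete Riemannian manifold of dimension at least two. The search lines are random, with conditional densities between two positive constants. The steps are not too short, and the oscillation of $f$ along a step is at most a fixed multiple of the decrease; under-relaxed Curry–Altman steps qualify. Then, almost surely, the sequence either leaves every compact set, or has finite length and converges to a critical point. No convexity, nondegeneracy or curvature assumption is used.

**Mathematics Subject Classification:** 65K05, 90C26, 53C22, 41A17, 32B20

**Key words:** sufficient decrease, geodesics, random directions, exact line search, Łojasiewicz inequality, Remez inequality, binary forms.

## 1 Descent along geodesics and its basic propositions

Let $(M,g)$ be a connected complete $C^\infty$ Riemannian manifold of dimension $n\ge2$, with distance $d$, and let $f:M\to\mathbb R$ be of class $C^\infty$. We study the descent process

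$$x_{i+1}=\exp_{x_i}(\ell_ie_i),\qquad \|e_i\|=1,\qquad df(x_i)(e_i)<0.\tag{1}$$

At a critical point the process stops, that is, $\ell_i=0$ from then on. We write $\Delta_i=f(x_i)-f(x_{i+1})$. The path component of $x_1$ in $\{f\le f(x_1)\}$ is denoted by $D_{10}$. The propositions of interest are

(2) $\ df(x_i)(e_i)\to0$;

(3) $\ d(x_i,x_{i+1})\to0$;

(4) $\ x_i\to x_*$ and $df(x_*)=0$;

(5) $\ \sum_i\ell_i<\infty$.

Clearly (4) implies (2) and (3).

Udrişte [15] carried the sufficient decrease principle of Ortega and Rheinboldt [12] to Riemannian manifolds. For compact $D_{10}$, arbitrary directions and relaxed Curry–Altman steps, he obtains (2) when $f$ is $C^1$. He adds (3) when $\operatorname{Hess}f$ lies between two positive constants [15, Theorems 3.3, 3.4]. Smoothness alone does not give (4): steepest descent with exact search can diverge even for convex $C^k$ functions [3].

For analytic functions, (4) and (5) go back to Absil, Mahony and Andrews [1]. Their theory was extended to manifolds and varieties in [10], [13], and to nonsmooth functions in [2]. In the smooth case it rests on the inequality

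$$\Delta_i\ge c\,\|df(x_i)\|\,\ell_i,\tag{6}$$

which for line searches is deduced from Armijo's condition and an angle condition.

Random directions satisfy no angle condition. The closest results known to us are of three kinds. Stich, Müller and Gärtner [14] treat exact search on random lines for convex functions. Gratton, Royer, Vicente and Zhang [6] show that a good angle with sufficient probability makes the gradient small along a subsequence. Wang and Feng [16] obtain convergence of the iterates for Łojasiewicz functions, with steps proportional to a gradient estimate.

A line search gives no such bound on the step. Let $\vartheta_i$ be the angle between $e_i$ and $-\operatorname{grad}f$. Even Armijo's condition yields only $\ell_i\le C\Delta_i/(\|df(x_i)\|\cos\vartheta_i)$, and $1/\cos\vartheta_i$ has infinite mean for a uniform direction. Rare, long steps nearly tangent to a level set could therefore carry the sequence along a continuum of critical points.

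Theorem 4.1 replaces (6) by an inequality between mean values, and Theorem 5.1 deduces (4) and (5) from it. In particular, for analytic $f$ and uniformly random directions, the algorithm of [15, Theorem 3.3] satisfies all of (2)–(5) almost surely (Corollary 5.2). To our knowledge this is new even for polynomials on $\mathbb R^n$. We ask more regularity than [15], and we exclude a null set of direction sequences. Proposition 6.2 shows that some sequences must be excluded.

## 2 Admissible steplengths and random directions

Fix $\varepsilon\in(0,1)$, $\Lambda\ge1$ and $\kappa\in(0,1]$. For a unit vector $e\in T_xM$ with $p=p(e)=-df(x)(e)>0$, put

$$\varphi(t)=f(\exp_x te)-f(x),$$

$$T_\varepsilon=\inf\{t>0: |\varphi'(t)-\varphi'(0)|\ge\varepsilon p\},\qquad T=\inf\{t>0:\varphi'(t)=0\},$$

where $\inf\emptyset=\infty$. Note that $T_\varepsilon\le T$.

**2.1. Definition.** A steplength $\ell\in(0,\infty)$, with decrease $\Delta=-\varphi(\ell)$, is called *admissible* if

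$$\max_{0\le t\le\ell}|\varphi(t)|\le\Lambda\Delta,\tag{7}$$

$$\ell\ge\varepsilon\min\{1,T_\varepsilon\}.\tag{8}$$

It is *of Curry type* if (7) holds and (8) is strengthened to

$$\ell\ge\varepsilon\min\{1,T\}.\tag{9}$$

No upper bound is imposed on $\ell$ or on $\ell/p$.

**Examples.** a) Let $\mu\in[0,1)$ and $\varepsilon\le1-\mu$. The Curry–Altman step $t_\mu$ is the least positive solution of $\varphi'(t)=\mu\varphi'(0)$; if there is none, we put $t_\mu=1$. The function $\varphi$ decreases on $[0,t_\mu]$. Hence every relaxed step $\ell=rt_\mu$, $\varepsilon\le r\le1$, is admissible with $\Lambda=1$. For $\mu=0$, which is the rule of Curry [5], it is of Curry type.

b) A minimizer of $\varphi$ on the component of $0$ in $\{t\ge0:\varphi(t)\le0\}$ is of Curry type with $\Lambda=1$.

c) Wolfe's condition $\varphi'(\ell)\ge\mu\varphi'(0)$ and Goldstein's condition $\varphi(\ell)\ge\mu\ell\varphi'(0)$ each imply (8) for $\varepsilon\le1-\mu$. Such steps are admissible whenever they satisfy (7).

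Admissible steps have the classical quadratic forcing function.

**2.2. Lemma.** *For each compact $K\subset M$ there is $c>0$ such that every admissible step from a point of $K$ satisfies $\Delta\ge cp^2$.*

**Proof.** Let $L$ bound both $p$ and $\max_{[0,1]}|\varphi''|$ for all $x\in K$ and all $e$. Then $\min\{1,T_\varepsilon\}\ge\varepsilon p/L$. So $t_0=\varepsilon^2p/L$ is at most $\min\{\ell,T_\varepsilon\}$, and (7) gives $\Lambda\Delta\ge|\varphi(t_0)|\ge(1-\varepsilon)pt_0$. ∎

At a noncritical point $x$, let $\nu$ be the uniform probability on the hemisphere $\{e:\|e\|=1,\ p(e)>0\}$. We identify a line in $T_xM$ with its unit descent vector, when it has one. Then $\nu$ is also the uniform probability on lines.

**2.3. Definition.** A *random step* from $x$ is a random pair $(e,\ell)$ such that $\ell$ is almost surely admissible for $e$ and, for all Borel sets $A$,

$$\kappa\,\nu(A)\le\mathbf P[e\in A]\le\kappa^{-1}\nu(A).\tag{10}$$

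The process (1) is a *random descent* if $x_1$ is fixed and there is a filtration $(\mathcal F_i)$ with the following properties:

1) $(e_i,\ell_i)$ is $\mathcal F_{i+1}$-measurable;

2) whenever $df(x_i)\ne0$, the conditional law of $(e_i,\ell_i)$ given $\mathcal F_i$ is that of a random step from $x_i$.

The law of the direction and the choice among admissible steplengths may thus depend on the whole past.

We shall use an elementary estimate. If $v$ is a uniform unit vector in $\mathbb R^k$, $1\le k\le n$, and $0\ne a\in\mathbb C^k$, then

$$\mathbf P\big[\,|a\cdot v|\le\lambda|a|\,\big]\le C_n\lambda,\qquad\lambda>0.\tag{11}$$

For real $a$ this bounds the measure of an equatorial band. For complex $a$ one applies the real case to the longer of $\operatorname{Re}a$ and $\operatorname{Im}a$.

## 3 Ellipses on which a polynomial stays bounded

Suppose that a polynomial is bounded on a set of unit segments issuing from the origin, whose directions have measure $\alpha$. The Remez inequality then bounds it on a disc of radius about $\alpha$, and so of area about $\alpha^2$, in each plane through the origin. We need an area close to $\alpha$, and obtain it by allowing ellipses.

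Two classical results will be used.

*Hilbert's theorem* [8]. There are finitely many nonconstant homogeneous $SL_2(\mathbb C)$-invariant polynomials in the coefficients of a binary form of degree $2N$ with the following property. They all vanish at a nonzero form exactly when that form has a linear factor of multiplicity greater than $N$.

*The Remez inequality of Brudnyi and Ganzburg* [4]. Let $Q$ be a real polynomial of degree at most $k$ on the closed unit ball $\mathbb B\subset\mathbb R^n$. For measurable $E\subset\mathbb B$ of positive measure, $\sup_{\mathbb B}|Q|\le(4n|\mathbb B|/|E|)^k\sup_E|Q|$.

Thus, for $Q\not\equiv0$, the set where $|Q|\le\lambda^k\sup_{\mathbb B}|Q|$ has relative measure at most $4n\lambda$. Consequently, if $a$ is uniform in $\mathbb B$ and $0<q<1$, then

$$\mathbf E\,|Q(a)|^{-q/k}\le C_{n,q}\,|Q(a_0)|^{-q/k}\qquad\text{for every }a_0\in\mathbb B.\tag{12}$$

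For a real binary form $B$ of degree $2N$, put

$$\|B\|=\max_{|\xi|=1}|B(\xi)|,\qquad \operatorname{cap}B=\inf_{S\in SL_2(\mathbb R)}\|B\circ S\|.$$

The next lemma is a known consequence of invariant theory, in the spirit of Kempf and Ness [9]. Gressman [7] uses comparisons of this kind in harmonic analysis. We include a proof.

**3.1. Lemma.** *There are constants $c,C>0$ and a real $SL_2(\mathbb R)$-invariant polynomial $I$, homogeneous of some degree $k\ge1$, such that*

$$c\,(\operatorname{cap}B)^k\le I(B)\le C\,(\operatorname{cap}B)^k$$

*for all real binary forms $B$ of degree $2N$.*

**Proof.** Let $I_j$ be Hilbert's invariants, of degrees $k_j$. Put $k=2\prod k_j$ and $I=\sum|I_j|^{k/k_j}$. The upper bound follows from $I(B)=I(B\circ S)\le C\|B\circ S\|^k$.

The set $\Sigma=\{B:\|B\|=1,\ \|B\circ S\|\ge\frac12\text{ for all }S\}$ is compact. Suppose that $B\in\Sigma$ and $I(B)=0$. Then $B$ has a linear factor of multiplicity greater than $N$. This factor is real up to a scalar, since otherwise its conjugate would be a second such factor. After a rotation it is $\xi_1$. Then $B(t\xi_1,\xi_2/t)\to0$ as $t\to0$, which contradicts $B\in\Sigma$. Hence $I\ge c>0$ on $\Sigma$.

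If $\operatorname{cap}B>0$, choose $S$ with $\|B\circ S\|\le2\operatorname{cap}B$. Then $B\circ S/\|B\circ S\|\in\Sigma$, and the lower bound follows. ∎

Below, a *plane* is a two-dimensional linear subspace, and an *ellipse* is a filled ellipse centred at the origin.

**3.2. Theorem.** *Let $n\ge2$, $m\ge1$ and $\eta>0$. There is $c=c(n,m,\eta)>0$ with the following property. Suppose that*

*1) $P$ is a real polynomial on $\mathbb R^n$ of degree at most $m$, with $P(0)=0$;*

*2) $|P(tv)|\le1$ for $0\le t\le1$ and $v\in A$, where $A$ is a subset of the unit sphere of normalized measure $\alpha>0$.*

*Then every plane contains an ellipse on which $|P|\le1$ and whose semiaxes satisfy*

$$w_1\le w_2\le1,\qquad w_1w_2\ge c\,\alpha^{1+\eta}.$$

**Proof.** Let $P_1,\dots,P_m$ be the homogeneous parts of $P$. Put $N=m!$ and

$$F(z)=|z|^{2N}+\sum_{j=1}^mP_j(z)^{2N/j}.$$

This is a positive definite form of degree $2N$. All norms on polynomials of degree at most $m$ in $t$ are equivalent, so $F\le C_0$ on $A$, with $C_0=C_0(m)$.

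For a plane $\Pi$, let $V(\Pi)$ be the supremum of the product of the semiaxes over the ellipses in $\Pi\cap\{F\le1\}$. If $F(z)\le1$, then $|z|\le1$ and $|P(z/2)|\le\sum_j2^{-j}\le1$. It therefore suffices to prove $V(\Pi)\ge c\alpha^{1+\eta}$ for all $\Pi$.

Put $F_{a,b}(\xi)=F(\xi_1a+\xi_2b)$. Every ellipse in $\mathbb R^2$ is a multiple of the image of the unit disc under an element of $SL_2(\mathbb R)$. Hence, for any basis $a,b$ of $\Pi$,

$$\operatorname{cap}F_{a,b}=\big(|a\wedge b|/V(\Pi)\big)^N.\tag{13}$$

Let $\alpha_\Pi$ be the normalized measure of $\{F\le C_0\}$ on the unit circle of $\Pi$. On this circle $F-C_0$ vanishes identically or has at most $4N$ zeros. So, if $\alpha_\Pi>0$, we have $F\le C_0$ on an arc of angle $\alpha_\Pi/(4N)$. Let $a,b$ be its endpoints. Then $0\le F_{a,b}\le C_0$ on the triangle $\xi_1,\xi_2\ge0$, $\xi_1+\xi_2\le1$, and therefore $\|F_{a,b}\|\le C$. By (13),

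$$\alpha_\Pi\le CV(\Pi).$$

Now put $J(a,b)=I(F_{a,b})$, with $I$ from Lemma 3.1. For $t>0$, the matrices $\operatorname{diag}(t,1)$ and $\operatorname{diag}(1,t)$ lie in $t^{1/2}SL_2(\mathbb R)$. Hence $J$ is a polynomial, homogeneous of degree $kN$ in $a$ and of the same degree in $b$. By Lemma 3.1 and (13), the quantity $J(a,b)^{-1/(kN)}$ lies between two positive constant multiples of $V(\Pi)/|a\wedge b|$.

Let $a,b$ be independent and uniform in $\mathbb B$. They span a uniformly distributed plane $\Pi$, and $|a\wedge b|\le1$. Let $a_0,b_0$ be an orthonormal basis of an arbitrary plane $\Pi_0$, and put $q=1/(1+\eta)$. Applying (12) first in $a$ and then in $b$, we find

$$\alpha\le\mathbf E\,\alpha_\Pi\le\mathbf E\,\alpha_\Pi^q\le C\,\mathbf E\,J(a,b)^{-q/(kN)}\le C\,\mathbf E\,J(a_0,b)^{-q/(kN)}\le CJ(a_0,b_0)^{-q/(kN)}\le CV(\Pi_0)^q.$$

This is the required bound. ∎

## 4 Sufficient decrease principle in the mean

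The Łojasiewicz inequality at a critical point $y$ reads

$$\|df(x)\|\ge c\,|f(x)-f(y)|^\theta\qquad\text{for }x\text{ near }y,\tag{14}$$

with $c>0$ and $\theta\in[\frac12,1)$. It holds for every real analytic function [11]. It also holds, possibly with a larger $\theta<1$, for the holomorphic extension in a complex neighbourhood of $y$. To see this, apply the real inequality to $|f-f(y)|^2$ on $\mathbb C^n=\mathbb R^{2n}$.

We work under either of the following hypotheses.

**(A)** Around each critical point, $f$ is real analytic in some chart. The steps are admissible. An *exponent* at $y$ is a number $\theta\in[\frac12,1)$ for which (14) holds in a complex neighbourhood of $y$.

**(B)** The $C^\infty$ function $f$ satisfies (14) at each critical point. The steps are of Curry type. An *exponent* at $y$ is any $\theta\in[\frac12,1)$ for which (14) holds.

The metric need not be analytic. If $\theta$ is an exponent, so is every number in $(\theta,1)$.

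**4.1. Theorem (Sufficient decrease in the mean).** *Assume (A) or (B). Let $\theta$ be an exponent at the critical point $y$, and let $\theta'>\theta$. Then $y$ has a neighbourhood $U$ such that every random step from a point $x\in U$ with $h=f(x)-f(y)>0$ satisfies*

$$\mathbf E\min\{\Delta,h\}\ \ge\ h^{\theta'}\,\mathbf E\big[\min\{\ell,1\}\,\mathbf 1_{\{\Delta\le h\}}\big].\tag{15}$$

The long steps need not produce the decrease themselves. We show that, if they are too frequent, other directions produce it.

**Proof.** Choose $\eta\in(0,\frac12]$ with $\theta+4\eta\le\theta'$, and an integer $m\ge3/\eta$. Put

$$\rho=h^\eta,\qquad G=h^\theta,\qquad W=\mathbf E\min\{\Delta,h\}.$$

The positive constants $c,C$ may change from line to line. They do not depend on $x$, on the law of the step, or on the number $s$ introduced below. By shrinking $U$ we may take $h$ as small as these constants require.

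*Step 1. Passage to a polynomial.* Identify $T_xM$ with $\mathbb R^n$ by a smooth orthonormal frame. Let $P$ be the Taylor polynomial of degree $m$ at $0$ of $\Phi(z)=f(\exp_xz)-f(x)$. Then

$$|\Phi-P|+|\nabla\Phi-\nabla P|\le C\rho^m\le Ch^3\qquad\text{for real }|z|\le\rho.\tag{16}$$

We claim that

$$|z|\le\rho,\quad|P(z)|\le h/2\quad\Longrightarrow\quad|\nabla P(z)|\ge cG,\tag{17}$$

for real $z$ in case (B), and for complex $z$ in case (A).

In case (B), (16) gives $|\Phi(z)+h|\ge h/3$. The differential of $\exp_x$ has a uniformly bounded inverse near $0$, so (14) gives $|\nabla\Phi(z)|\ge cG$. Now (17) follows from (16).

In case (A), write $z\mapsto\exp_xz$ in the chart where $f$ is analytic, and let $\Theta_x$ be its Taylor polynomial of degree $m$. On a complex ball of fixed radius, $\Theta_x$ takes values where (14) holds, and its differential has a uniformly bounded inverse. The function $f\circ\Theta_x-f(x)$ is holomorphic and uniformly bounded on that ball, and its Taylor polynomial of degree $m$ is again $P$. By the Cauchy estimates it satisfies (16) for complex $|z|\le\rho$. The preceding argument then applies to it.

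In particular $\|df(x)\|=|\nabla P(0)|\ge cG$. Lemma 2.2, (10), (11) and $G^2\le h$ give

$$h\ge W\ge cG^2\ge ch^2.\tag{18}$$

*Step 2. The decrease available in a direction.* Let $v$ be a unit vector with $p(v)\ge h^2$, and put $Q_v(t)=\frac{d}{dt}P(tv)$. Thus $Q_v(0)=-p(v)$. Define $\zeta(v)$ as follows.

- In case (A), it is a complex zero of $Q_v$ of least modulus, ties being broken by the argument.
- In case (B), it is the number $T$ of §2 for the direction $v$.

We put $\zeta(v)=\infty$ if there is no zero, and $R(v)=\min\{|\zeta(v)|,\rho\}$. In both cases, by (16),

$$R(v)<\rho\quad\Longrightarrow\quad|Q_v(\zeta(v))|\le Ch^3.\tag{19}$$

Every permitted step in the direction $v$ has $\ell\ge cR(v)$, where we may take $c\le1$. In case (B) this is (9). In case (A), choose $c_1\in(0,1)$ with $(1+c_1)^m-1\le\varepsilon/2$. Factoring $Q_v$ over $\mathbb C$ shows that

$$|Q_v(t)-Q_v(0)|\le\varepsilon p(v)/2\qquad\text{for }0\le t\le c_1R(v).$$

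The error in (16) is less than $\varepsilon p(v)/2$. Hence $T_\varepsilon\ge c_1R(v)$, and (8) applies.

Define

$$\Gamma(v)=\min\Big\{h,\ \max_{t\in\mathbb C,\ |t|\le R(v)}|P(tv)|\Big\},$$

and put $\Gamma=0$ on the lines with $p<h^2$. By (7), (16) and equivalence of norms,

$$\Lambda\Delta\ge\max_{0\le t\le cR(e)}|P(te)|-Ch^3\ge c\,\Gamma(e)-Ch^3$$

whenever $p(e)\ge h^2$. So $\Gamma(e)\le C\min\{\Delta,h\}+Ch^3$ for all $e$. We take means and use (18) and the lower bound in (10). Together with Cauchy's inequality, this gives

$$\int\Gamma\,d\nu\le CW,\qquad\quad\Gamma(v)\ge\min\{h,\,p(v)R(v)\}\quad\text{if }p(v)\ge h^2.\tag{20}$$

*Step 3. Frequent long steps produce large ellipses.* Put $\alpha(s)=\mathbf P[\ell\ge s,\ \Delta\le h]$. We shall prove that

$$G\,s\,\alpha(s)\le h^{-2\eta}W,\qquad0<s\le\rho.\tag{21}$$

Suppose, on the contrary, that for some such $s$ and $\alpha=\alpha(s)$,

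$$W<h^{2\eta}Gs\alpha.\tag{22}$$

By (18), $\alpha\ge W/G\ge ch$. Put $H=\min\{h,2W/\alpha\}$, so that $H\ge W\ge ch^2$.

By Markov's inequality, the event $\{\ell\ge s,\ \Delta\le H\}$ has probability at least $\alpha/2$. On this event (7) and (16) give $|P(te)|\le CH$ for $0\le t\le s$. By the upper bound in (10), the set $A$ of unit vectors with this property has normalized measure at least $c\alpha$. This has two consequences.

First, $s|\partial_vP(0)|\le CH$ for $v\in A$. So (11) gives $Gs\alpha\le CH\le Ch$, and by (22),

$$W\le Ch^{1+2\eta}.\tag{23}$$

Second, Theorem 3.2 applies to $P(sz)/(CH)$. Since $\alpha\ge ch$, every plane contains an ellipse on which $|P|\le CH$, with semiaxes

$$w_1\le w_2\le s,\qquad w_1w_2\ge ch^\eta s^2\alpha.\tag{24}$$

Let $a$ and $b$ be orthonormal vectors along its short and long axes. After rescaling the axes, equivalence of norms gives

$$|\partial_a^j\partial_b^kP|\le CHw_1^{-j}w_2^{-k}\quad\text{on}\quad\Omega=\{\xi_1a+\xi_2b:\ \xi\in\mathbb C^2,\ |\xi_1|\le w_1,\ |\xi_2|\le w_2\}.\tag{25}$$

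*Step 4. In many planes the long axis has slope at least $cG$.* Draw $u$ according to $\nu$. Then draw a uniform unit vector $\omega\perp u$, and let $\Pi$ be the plane of $u$ and $\omega$. The plane $\Pi$ is uniformly distributed, and, given $\Pi$, the line of $u$ is uniform in $\Pi$.

By (11), (20) and Markov's inequality, with probability at least $8/10$ we have $p(u)\ge cG\ge h^2$ and $\Gamma(u)\le CW$. For such $u$, (23) gives $\Gamma(u)\le h/2$. Hence, by (20) and (22),

$$R(u)\le CW/G\le Ch^{2\eta}s\alpha<\rho.$$

The point $z_u=\zeta(u)u$ is therefore defined, and $|P(z_u)|\le h/2$. By (17), $|\nabla P(z_u)|\ge cG$. By (19), the component of this gradient along $u$ is at most $Ch^3$ in modulus. We now apply (11) in $u^\perp$. With total probability at least $7/10$,

$$|z_u|\le Ch^{2\eta}s\alpha,\qquad|\partial_uP(z_u)|\le Ch^3,\qquad|\partial_\omega P(z_u)|\ge cG.\tag{26}$$

Call a plane *good* if (26) holds for at least half of its lines. By Fubini's theorem, the good planes have measure at least $2/5$.

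Fix a good plane and its ellipse. The lines making an angle less than $\pi/6$ with $b$ form one third of its lines. So we can choose $u$ which satisfies (26) and has $|b\cdot\omega|\ge\frac12$. Then $|\partial_bP(z_u)|\ge cG$.

By (24) and (26), $w_1\ge ch^\eta s\alpha\ge|z_u|$, so the segment from $0$ to $z_u$ lies in $\Omega$. Also $H\le2h^{2\eta}Gs$ by (22). Hence (24)–(26) give

$$|\partial_bP(z_u)-\partial_bP(0)|\le\frac{CH|z_u|}{w_1w_2}\le Ch^{3\eta}G.$$

Using (25) once more, we see that $\lambda=|\partial_bP(0)|$ satisfies

$$cG\le\lambda\le CH/w_2.\tag{27}$$

*Step 5. The directions near the long axis give too much decrease.* In the same plane, choose the signs of $a,b$ so that $\partial_aP(0)\le0$ and $\partial_bP(0)<0$. Consider

$$v=b\cos\psi+a\sin\psi,\qquad0\le\psi\le w_1/w_2.$$

Then $p(v)\ge\lambda/2\ge h^2$. For complex $|t|\le w_2$ the point $tv$ lies in $\Omega$, and (25) gives $|Q_v'(t)|\le CH/w_2^2$.

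If $R(v)<w_2$, then (19) implies

$$\lambda/2-Ch^3\le|Q_v(\zeta(v))-Q_v(0)|\le CHR(v)/w_2^2,$$

and so $R(v)\ge c\lambda w_2^2/H$. If $R(v)\ge w_2$, the same bound follows from (27). Moreover $\lambda^2w_2^2/H\le CH\le Ch$. Therefore (20) and (27) give

$$\Gamma(v)\ge c\lambda^2w_2^2/H\ge cG^2w_2^2/H.$$

These directions make up the fraction $w_1/(\pi w_2)$ of the lines of the plane. By (24), $H\le2W/\alpha$ and (22), the mean of $\Gamma$ over the lines of a good plane is at least

$$\frac{cG^2w_1w_2}{H}\ge\frac{ch^\eta(Gs\alpha)^2}{W}\ge ch^{-3\eta}W.$$

Averaging over the planes, we get $\int\Gamma\,d\nu\ge ch^{-3\eta}W$. For small $h$ this contradicts (20). Thus (21) holds.

*Step 6. Integration.* The mean on the right of (15) equals $\int_0^1\alpha(s)\,ds$. By (18) and (21),

$$\int_0^1\alpha(s)\,ds\le h^2+\int_{h^2}^\rho\alpha(s)\,ds+\alpha(\rho)\le CW+h^{-\theta-2\eta}\Big(2\log\frac1h+h^{-\eta}\Big)W.$$

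For small $h$ this is at most $h^{-\theta-4\eta}W\le h^{-\theta'}W$. ∎

## 5 Almost sure convergence of the iterates

We now pass from (15) to finite length. The method is the telescoping argument of Łojasiewicz, as used in [1], applied here to mean values. The rates are then obtained in the usual way; compare [13, Theorem 2.3].

**5.1. Theorem.** *Let $\{x_i\}$ be a random descent satisfying (A) or (B). Then, almost surely, one of the following holds:*

*1) $d(x_1,x_i)\to\infty$;*

*2) $\sum_i\ell_i<\infty$, and $\{x_i\}$ converges to a critical point $x_*$.*

*In the second case, let $\theta$ be an exponent at $x_*$ and put $h_i=f(x_i)-f(x_*)$. Then*

$$d(x_i,x_*)=O(h_i^\beta)\qquad\text{for every }\beta\in(0,1-\theta).$$

*Moreover $h_i=O(i^{-1/(2\theta-1)})$ if $\theta>\frac12$, and $h_i=O(q^i)$ for some $q<1$ if $\theta=\frac12$. The constants may depend on the trajectory.*

**Proof.** *Cluster points are critical.* Call the index $i$ *steep* if $df(x_i)=0$ or $p(e_i)\ge\|df(x_i)\|/(2C_n)$. By (10) and (11), this has conditional probability at least $\kappa/2$ given $\mathcal F_i$. Fix a countable base of relatively compact open sets of $M$. The strong law for bounded martingale differences and Lévy's conditional Borel–Cantelli lemma [17, Chapter 12] show that, almost surely:

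- the steep indices have lower density at least $\kappa/2$;
- every base set visited infinitely often is visited at infinitely many steep indices.

If $x_*$ is a cluster point, then $f(x_i)$ decreases to $f(x_*)$, and so $\Delta_i\to0$. By Lemma 2.2, the infimum of $\|df\|$ is zero on each base set containing $x_*$. Hence $df(x_*)=0$.

*A summable series.* Fix rational numbers $\theta\in[\frac12,1)$ and $\beta\in(0,1-\theta)$. Choose $\theta'\in(\theta,1-\beta)$ and put $\gamma=1-\beta-\theta'$. For each critical point $y$ with exponent $\theta$, take an open neighbourhood $U_y$ on which both (14) and Theorem 4.1 hold. By (14), all critical points in $U_y$ have the value $f(y)$. Select countably many of these neighbourhoods which cover all critical points with exponent $\theta$.

For a selected $y$, put $k_i=\max\{f(x_i)-f(y),0\}$. Let

$$Y_i=k_i^{-\beta}\min\{\ell_i,1\}\qquad\text{if }x_i\in U_y,\ k_i>0,\ \Delta_i\le k_i,$$

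and let $Y_i=0$ otherwise. We have $\min\{\Delta_i,k_i\}=k_i-k_{i+1}$. So (15) and the concavity of $t^\gamma$ give

$$\mathbf E[Y_i\mid\mathcal F_i]\le\gamma^{-1}\,\mathbf E[k_i^\gamma-k_{i+1}^\gamma\mid\mathcal F_i].$$

Hence $\mathbf E\sum Y_i\le k_1^\gamma/\gamma$. Almost surely, $\sum Y_i<\infty$ for all the countably many choices of $\theta,\beta,y$ at once.

*Finite length.* Take a trajectory with all the preceding properties, and suppose that 1) fails. By completeness the trajectory has a cluster point $x_*$, which is critical. If the process stops, all assertions are clear. Otherwise $h_i>0$ for all $i$.

Let $\theta$ be a rational exponent at $x_*$, and let $\beta\in(0,1-\theta)$ be rational. Then $x_*$ lies in a selected $U_y$, and $f(y)=f(x_*)$. Thus

$$\sum_{i:\ x_i\in U_y}h_i^{-\beta}\min\{\ell_i,1\}<\infty.$$

Choose $\delta\in(0,1)$ with $B(x_*,2\delta)\subset U_y$. Then choose $j$ such that $d(x_j,x_*)<\delta$, $h_j\le1$, and the part $i\ge j$ of this series is less than $\delta$. By induction, $x_i\in B(x_*,2\delta)$ and $\ell_i<1$ for all $i\ge j$. Since $h_i$ decreases,

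$$\sum_{k\ge i}\ell_k\le\delta h_i^\beta,\qquad i\ge j.$$

This proves 2) and the bound for $d(x_i,x_*)$. For real $\theta$ and $\beta$, use slightly larger rational numbers.

*Rates.* For large steep $i$, Lemma 2.2 and (14) give $h_{i+1}\le h_i-ch_i^{2\theta}$. If $\theta=\frac12$, this reduces $h_i$ by a fixed factor. If $\theta>\frac12$, it increases $h_i^{1-2\theta}$ by at least $c(2\theta-1)$. The rates follow because $h_i$ is monotone and the steep indices have positive lower density. ∎

**5.2. Corollary.** *Suppose that $f$ is real analytic and $D_{10}$ is compact. Let $\mu\in[0,1)$ and $\varepsilon\le r_i\le1$. At each step, draw the search line uniformly in $T_{x_i}M$, conditionally on the past, and take the relaxed Curry–Altman step $\ell_i=r_it_\mu$. Then, almost surely, the propositions (2), (3), (4) and (5) all hold.*

**Proof.** Decreasing $\varepsilon$ if necessary, we see from Example a) of §2 that the steps are admissible. The function $f$ decreases along each step, so the sequence stays in $D_{10}$. This excludes alternative 1) of Theorem 5.1. ∎

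**Remark.** Suppose that the metric and a tensor field $\mathcal T$ are analytic, and that $D_{10}$ is compact for the energy $f=\frac12\|\mathcal T\|^2$. Then the corollary applies to this energy, whose minimization motivates [15]. Its critical points may be degenerate and need not be isolated.

## 6 Influence of ridges and of the law of the directions

Condition (7) prevents a step from crossing a high ridge. It cannot be omitted, even for a coercive polynomial, uniform directions and exact minimization.

**6.1. Proposition.** *On the Euclidean plane let $f(u,v)=(u^2-1)^2+v^{10}$, and let $x_1$ be noncritical. Draw the directions of the search lines independently and uniformly. Let $x_{i+1}$ be a measurably chosen global minimizer of $f$ on the descent half-line. Then (9) holds and $\{x_i\}$ is bounded, but almost surely (4) fails. The proposition (4) also fails almost surely if one minimizes over the whole line.*

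**Proof.** A minimizer on the descent half-line is a zero of $\varphi'$, which gives (9). The sequence is bounded because $f$ is coercive. The rest of the proof covers both rules.

Write $x_i=(u_i,v_i)$, and let $\xi_i$ be the slope of the $i$-th line. The $\xi_i$ are independent standard Cauchy variables. The critical points are $(0,0)$ and $(\pm1,0)$, and almost surely no search line meets them. Hence $a_i=f(x_i)^{1/10}$ is positive and decreasing. The exact search gives

$$4u_{i+1}(u_{i+1}^2-1)+10\,\xi_iv_{i+1}^9=0.\tag{28}$$

If $x_i$ is close to $(0,0)$ and $|\xi_i|\le\frac12$, each half-line meets $|u|=1$ at a point where $f<\frac12$. Since $f(0,0)=1$, convergence to $(0,0)$ has probability zero. By symmetry it remains to exclude the event $x_i\to(1,0)$. We argue on this event, for large $i$.

Suppose that $u_i\ge1$ and $v_i\ne0$. The slopes with $|v_i-\xi(1+u_i)|\le|v_i|/4$ have probability at least $c|v_i|$. They satisfy $\xi v_i>0$ and $|\xi|\le\frac23|v_i|$. For such a slope, $(-1,-\xi)$ is a descent direction, and it reaches $u=-1$ at a point where $f\le(v_i/4)^{10}$.

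All points of the same line with $u\ge0$ have larger values of $f$. Indeed, $|v|\ge|v_i|/2$ where $|u-1|\le\frac12$, and $f\ge\frac14$ at the remaining points with $u\ge0$. So these slopes give $u_{i+1}<0$. This happens only finitely often, and Lévy's lemma yields, almost surely on our event,

$$\sum_{i:\ u_i\ge1}|v_i|<\infty.\tag{29}$$

Let $\mathcal N$ be the set of even $i$ with $|\xi_{i-1}|\le1$, $|\xi_i|\le1$ and $\xi_iv_i\le0$. Given $\xi_1,\dots,\xi_{i-2}$, these conditions have probability at least $1/8$. So $\mathcal N$ almost surely has positive lower density.

For large $i\in\mathcal N$, (28) gives $|u_k-1|\le C|v_k|^9$ for $k=i,i+1$. It follows that $0<a_k\le2|v_k|$ for these $k$. It also follows that $|v_{i+1}-v_i|\le\frac12(|v_i|+|v_{i+1}|)$, so $v_i$ and $v_{i+1}$ have the same sign. Then (28) shows that $u_{i+1}\ge1$. Thus (29) implies $\sum_{i\in\mathcal N}a_{i+1}<\infty$. Since $a_i$ decreases and $\mathcal N$ has positive lower density, $ia_i\to0$.

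Almost surely $|\xi_k|\le k^2$ for large $k$. Also $|u_k-1|\le a_k^5$. Hence $|v_{k+1}-v_k|\le2k^2a_k^5$, and

$$|v_i|\le2a_i\sum_{k\ge i}k^{-2}(ka_k)^4=o(a_i).$$

This contradicts $0<a_{i+1}\le2|v_{i+1}|$ for large $i\in\mathcal N$. ∎

**Remark.** If $f(x_1)\ge1$, the initial sublevel set in this example is connected. Minimization over the whole line is then the rule of [15, Theorem 3.5]. The jumps in the proof cross the ridge $u=0$, so they are not strongly downward. That assertion of the cited theorem therefore needs the search to be confined, for instance as in Example b) of §2.

Finally, the upper bound in (10) cannot be replaced by absolute continuity. In particular, a good angle with fixed positive probability is not enough for (3) or (4).

**6.2. Proposition.** *On the flat cylinder $(\mathbb R/\mathbb Z)\times\mathbb R$ let $f(u,v)=v^2$ and $x_1=(0,1)$, and use the Curry step with relaxation $r_i=\frac12$. There are independent identically distributed directions, having a density with respect to $\nu$ bounded below by a positive constant, for which (3) fails almost surely.*

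**Proof.** Take the directions $(\xi_i,-1)$, where the $\xi_i$ are independent with density proportional to

$$(2+|\xi|)^{-1}\log^{-2}(2+|\xi|).$$

This density is at least a constant multiple of the Cauchy density, which corresponds to $\nu$.

We have $v_i=2^{1-i}$ and $u_{i+1}=u_i+2^{-i}\xi_i$ modulo $1$. The density decreases on $[0,\infty)$, so

$$\mathbf P\big[2^{-i}\xi_i\in[\tfrac14,\tfrac34]+\mathbb Z\big]\ge\tfrac12\,\mathbf P[\xi_i\ge2^{i-2}]\ge c/i.$$

These events are independent. By the Borel–Cantelli lemma, almost surely $d(x_i,x_{i+1})\ge\frac14$ for infinitely many $i$. ∎
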